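\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Boundary Dependence and the Roll Call Model for Interval Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Shapley-Shubik index for interval decisions is defined by a roll call. It ignores all vote profiles in the interior of the cube and all profiles that contain both extreme votes. We ask which other power indices have these two blind spots. We consider indices on step functions, for all numbers of players, that are efficient, positive, and anonymous, have the transfer property, and are unaffected by the removal of null players. These are exactly the mixtures of indices given by an output threshold and a stochastically increasing curve of vote distributions. The same holds for $(j,k)$~simple games. For interval decisions, such an index has the two blind spots if and only if it is a mixture of roll calls, each with its own threshold, in which earlier votes may be revised in a restricted way. One further axiom leaves only mixtures of roll calls with independent and identically distributed votes. Within the whole class, the Shapley-Shubik index for interval decisions is determined by its values for three players, while two players do not suffice.

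\vskip 3mm
\noindent{\it Math. Subj. Class.}: 91A12, 91B12, 60G09.

\noindent{\it JEL Class.}: C71, D71.
\end{abstract}

\section{Introduction}

Suppose that the members of a committee announce their votes one after the other in random order. If both the votes and the decision are binary, then the probability that a given member settles the outcome is her Shapley-Shubik index \cite{SS}. It does not matter how the votes are distributed, as long as they are exchangeable \cite{Hu,KN}. The index is also singled out by efficiency, symmetry, the null player property, and the transfer property \cite{Dubey}.

Both facts are lost when there are more levels of approval. The roll call still defines an index for $(j,k)$~simple games \cite{Freixas} and an index $\Psi$ for votes and decisions in $[0,1]$ \cite{Kurz}. However, Kurz, Moyouwou, and Touyem \cite{KMT} show that other vote distributions give other indices with the same classical properties, and they ask how far this family extends. They characterize $\Psi$ using an axiom (HIS) of homogeneous increments sharing; see \cite{KMT2} for a second axiomatization. Their analysis also reveals a boundary dependence. The index $\Psi$ ignores the decision at a profile if nobody votes $0$ or $1$, and also if somebody votes $0$ while somebody else votes $1$. They raise this dependence as a possible objection to $\Psi$.

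Here we ask the converse question: \emph{does an index with these two blind spots have to come from a roll call?} To answer it we first determine all indices with the classical properties. We work with step functions, let the number of players vary, and require that removing a null player does not affect the others. We obtain the following results.
\begin{itemize}
\item The indices that are also efficient, positive, and anonymous and have the transfer property form a convex set. Its extreme points correspond to the pairs of an output threshold and a stochastically increasing curve of vote distributions, and every member is a mixture of these (Theorem~\ref{thm_class}). This includes $(j,k)$~simple games. For binary votes there is only one such curve, which explains the classical uniqueness.
\item For interval votes, the two blind spots characterize the mixtures of roll calls with revisions. Two qualitative features of (HIS) then rule out the revisions and the dependence of a vote on the time of the call, respectively (Theorem~\ref{thm_blind}).
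\item A member of the class that agrees with $\Psi$ for three players agrees with it for any number of players (Theorem~\ref{thm_three}). So, within the class, (HIS) is needed for three players only.
\item For indices that respect convex combinations and are Lipschitz continuous, uniformly in the number of players, the classification extends to uniform limits of step functions (Theorem~\ref{thm_lip}). These include all continuous games.
\end{itemize}

The closest earlier results concern additive values and cost sharing methods. Weber \cite{Weber}, Wang \cite{Wang}, and Moulin and Vohra \cite{MV} represent them by flows, or random paths, in the space of profiles. Continuous versions are due to Haimanko \cite{Haimanko} and Friedman \cite{Friedman}, who also treats the removal of dummies. Our Lemma~\ref{lem_path} adapts the flow argument to the weaker transfer property. Our curves lie in the space of distributions, and the index of a curve generalizes Owen's diagonal formula \cite{Owen}. The use of exchangeability for a variable set of players goes back to the classification of semivalues \cite{DNW}, and we take the sampling argument from \cite{DF}. Theorem~\ref{thm_three} rests on a sum of squares, as in the theory of finitely forcible graphons \cite{LS}. Recently Fried \cite{Fried} determined the multichoice games that all anonymous linear values ignore. We prescribe what is ignored and determine the indices.

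Section~\ref{sec_prel} fixes the notation and the axioms. The classification is proved in Section~\ref{sec_class} and boundary dependence is characterized in Section~\ref{sec_blind}. Section~\ref{sec_cons} treats three-player games and limits of step functions. Open problems follow in Section~\ref{sec_concl}, and the appendix contains examples that separate the axioms.

\section{Preliminaries}
\label{sec_prel}

The set of players is $N=\{1,\dots,n\}$, and $s$ denotes the size of a coalition $S\subseteq N$. We write $x_S$ and $x_{-S}$ for the restrictions of a vector $x$ to $S$ and $N\setminus S$. Bold symbols denote constant vectors and $\delta_a$ is the point mass at $a$.

\subsection{Committee decisions}

Let each of $J$ and $K$ be either $[0,1]$ or an equally spaced finite subset of it containing $0$ and $1$. A \emph{game} is a weakly increasing map $v\colon J^n\to K$ with $v(\mathbf 0)=0$ and $v(\mathbf 1)=1$. For $J=K=[0,1]$ these are the interval simple games. For finite $J$ and $K$ they are the rescaled $(j,k)$~simple games. Player $i$ is a \emph{null player} if $v(x)$ does not depend on $x_i$.

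For $J=[0,1]$ a \emph{grid} is given by finitely many points, including $0$ and $1$. Its \emph{cells} are these points and the open intervals between consecutive points. For finite $J$ there is one grid, whose cells are the points of $J$. We number the cells by $0,\dots,r$ in increasing order, so that cell $0$ is $\{0\}$ and cell $r$ is $\{1\}$. A product of $n$ cells is a \emph{box}, which we write as $x\in\{0,\dots,r\}^n$. A \emph{step function} is constant on each box of some grid, and a \emph{step game} is a game that is a step function. The values on lower dimensional boxes are subject to no averaging condition.

A \emph{frame} consists of a grid and of values $0=y_0<\dots<y_H=1$ in $K$. A game lies in the frame if it is a step function for this grid and takes only these values. Any finitely many step games lie in a common frame. For $v$ in the frame and $1\le h\le H$, let $v_h$ be the indicator function of $\{x: v(x)\ge y_h\}$.

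An \emph{elementary increment} at $(x,h)$ turns one game of the frame into another by raising the value on the box $x$ from $y_{h-1}$ to $y_h$. One exists for each $h$ and each $x\ne\mathbf 0,\mathbf r$: use the value $1$ on the other boxes $x'\ge x$ and the value $0$ on the remaining boxes.

\subsection{Power indices}

Unless stated otherwise, a \emph{power index} $\Phi$ assigns a vector $\Phi(v)\in\mathbb R^n$ to each step game $v$ with any number $n\ge1$ of players. We use the following axioms, where $\vee$ and $\wedge$ denote the pointwise maximum and minimum.
\begin{description}
\item[(E)] Efficiency: $\sum_i\Phi_i(v)=1$.
\item[(P)] Positivity: $\Phi_i(v)\ge0$ for all $i$.
\item[(A)] Anonymity: relabeling the players permutes $\Phi(v)$ accordingly.
\item[(T)] Transfer: $\Phi(u)+\Phi(v)=\Phi(u\vee v)+\Phi(u\wedge v)$.
\item[(NP)] Null player: $\Phi_i(v)=0$ if $i$ is a null player.
\item[(NPO)] Null player out \cite{DH}: deleting a null player does not change the power of the other players.
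\end{description}

\begin{definition}
A power index is \emph{classical} if it satisfies these six axioms.
\end{definition}

\subsection{The roll call model}

Let the votes be drawn independently from a distribution $\lambda$ on $J$, and call the players in a uniformly random order. Each announcement narrows the range of decisions that are still possible. The expected reduction caused by player $i$ is
\begin{equation}
\label{eq_psi}
\Psi^\lambda_i(v)=\sum_{i\in S\subseteq N}\frac{(s-1)!\,(n-s)!}{n!}\,\big[C(v,S)-C(v,S\setminus\{i\})\big],
\end{equation}
where $C(v,S)$ is the expectation of $\Delta v(S,x_{-S})=v(\mathbf 1_S,x_{-S})-v(\mathbf 0_S,x_{-S})$. For step games it suffices that $\lambda$ is finitely additive on intervals. The uniform distribution on $J$ gives the Shapley-Shubik index $\Psi$ of \cite{Freixas,Kurz,KMT}.

Now let $J=[0,1]$. A profile is \emph{moderate} if neither $0$ nor $1$ occurs in it, \emph{polarized} if both occur, and \emph{one-sided} otherwise. All profiles in a box are of the same kind. By (\ref{eq_psi}), $\Psi$ has the following property.
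\begin{description}
\item[(B)] Boundary dependence: $\Phi(u)=\Phi(v)$ if $u$ and $v$ agree on all one-sided profiles.
\end{description}
For $\emptyset\ne S\subsetneq N$, call $v$ an \emph{$S$-increment} of $u$ if $v\ge u$ and the games differ only at profiles $(\mathbf 1_S,x_{-S})$ with $x_{-S}\in(0,1)^{N\setminus S}$. So the full support of $S$ has become more effective. We consider two requirements on the effect for the players outside $S$.
\begin{description}
\item[(NG)] No gain: for each $S$-increment, $\Phi_i(v)\le\Phi_i(u)$ for all $i\notin S$.
\item[(EL)] Equal loss: for each $S$-increment, $\Phi_i(u)-\Phi_i(v)$ is the same for all $i\notin S$.
\end{description}
Unlike (HIS), none of these three axioms refers to a volume or a vote distribution.

\section{The classical power indices}
\label{sec_class}

\subsection{Drifts}

Fix a grid and let $\Sigma$ be the simplex of probability vectors $p=(p_0,\dots,p_r)$ on its cells. The \emph{tails} and the \emph{height} of $p$ are
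\[
F_a(p)=p_a+\dots+p_r\quad(1\le a\le r),\qquad
\tau(p)=\frac1r\sum_{a=1}^rF_a(p)=\frac1r\sum_{a=0}^r a\,p_a .
\]

\begin{definition}
A \emph{drift on a grid} is a Lipschitz curve in $\Sigma$ from $\delta_0$ to $\delta_r$ along which all tails increase weakly. Curves with the same image are identified. A \emph{drift} $\gamma$ consists of one such curve for each grid, such that the curve of a finer grid yields that of a coarser grid by merging cells. The set of drifts is denoted by $\Gamma$.
\end{definition}

One may think of a large population whose opinions move from $0$ to $1$. Every drift on one grid can be \emph{lifted} to an element of $\Gamma$ by placing the mass of each cell at its midpoint.

A drift on a grid has exactly one point of each height in $[0,1]$. If we use the height as the parameter, then the tails are $r$-Lipschitz. Hence the drifts on a grid form a compact set under uniform convergence, which here is the same as Hausdorff convergence of the images. Merging cells and lifting are continuous. In particular, $\Gamma$ is a closed subset of a product of compact metric spaces and thus a compact Hausdorff space.

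For a drift $\gamma$ and any real-valued step function $u$ put
\begin{equation}
\label{eq_phi}
\varphi^\gamma_i(u)=\sum_{x\in\{0,\dots,r\}^n}u(x)\int_\gamma\ \prod_{l\ne i}p_{x_l}\dd p_{x_i}.
\end{equation}
This does not depend on the parametrization and does not change if the grid is refined. It is linear in $u$ and vanishes for constant $u$. It is continuous in $\gamma$, since uniformly convergent curves with a common Lipschitz constant have weakly convergent derivatives.

A \emph{threshold} is a weakly increasing map $g\colon K\to\{0,1\}$ with $g(0)=0$ and $g(1)=1$. The set $\mathcal G$ of thresholds is compact under pointwise convergence. For each step game $v$, the map $(g,\gamma)\mapsto\varphi^\gamma(g\circ v)$ is continuous on $\mathcal G\times\Gamma$.

\begin{proposition}
\label{prop_drift}
For all $g\in\mathcal G$ and $\gamma\in\Gamma$, the indices $v\mapsto\varphi^\gamma(v)$ and $v\mapsto\varphi^\gamma(g\circ v)$ are classical. If $\gamma$ consists on each grid of the segments from $\delta_0$ to $\lambda$ and from $\lambda$ to $\delta_r$, then $\varphi^\gamma=\Psi^\lambda$.
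\end{proposition}

\begin{proof}
For later use we give each player $l$ her own drift $p^l(t)$, $t\in[0,1]$, on the grid and set
\begin{equation}
\label{eq_I}
I_i(v;p^1,\dots,p^n)=\sum_xv(x)\int_0^1\dot p^{\,i}_{x_i}(t)\prod_{l\ne i}p^l_{x_l}(t)\dd t .
\end{equation}
The product rule gives $\sum_iI_i=v(\mathbf r)-v(\mathbf 0)=1$. Moreover $I_i\ge0$, because
\[
\sum_{a=0}^rv(a,x_{-i})\,\dot p^{\,i}_a=\sum_{a=1}^r\big[v(a,x_{-i})-v(a-1,x_{-i})\big]\,\frac{\mathrm d}{\mathrm dt}F_a(p^i)\ge0 .
\]
For $p^1=\dots=p^n$ we obtain (E) and (P). Axiom (A) is evident, (T) follows from linearity, and (NP) and (NPO) follow from $\sum_ap_a=1$. Composition with $g$ commutes with $\vee$, $\wedge$, relabeling, and the deletion of null players, so it preserves the axioms.

On the segment $t\lambda+(1-t)\delta_0$ we expand the product in (\ref{eq_phi}) according to the set $S\setminus\{i\}$ of factors that contribute $(1-t)\delta_0$. With $x$ drawn from $\lambda^n$, this gives
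\[
\sum_{S\ni i}\int_0^1t^{n-s}(1-t)^{s-1}\dd t\cdot\Ex\big[v(\mathbf 0_{S\setminus\{i\}},x_{-(S\setminus\{i\})})-v(\mathbf 0_S,x_{-S})\big].
\]
The second segment gives the same expression with $\mathbf 1$ in place of $\mathbf 0$ and the opposite sign. The sum is (\ref{eq_psi}).
\end{proof}

\subsection{Committees of a fixed size}

A \emph{path} for $m$ players leads from $\mathbf 0$ to $\mathbf r$ in $\{0,\dots,r\}^m$, where in each step one player moves up by one cell. The \emph{$h$-pivot} of a game $v$ on a path is the player whose step changes $v_h$ from $0$ to $1$.

\begin{lemma}
\label{lem_path}
Fix a frame and $m\ge3$. Let $\Phi$ be defined on the $m$-player games of the frame and satisfy (E), (P), (T), and (NP). Then there is a random pair of a level $h$ and a path such that, for all $v$ and $i$, $\Phi_i(v)$ is the probability that $i$ is the $h$-pivot of $v$.
\end{lemma}

\begin{proof}
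Identify $v$ with the set of all pairs $(x,h)$ with $x\ne\mathbf 0,\mathbf r$ and $v_h(x)=1$. These sets are exactly the upper sets of the order in which $(x,h)\preceq(x',h')$ means $x\le x'$ and $h\ge h'$. The operations $\vee$ and $\wedge$ become union and intersection. Let $\xi=(x,h)$ be minimal in an upper set $U$, and let $U_\xi$ be the upper set generated by $\xi$. Applying (T) to $U\setminus\{\xi\}$ and $U_\xi$ gives
\[
\Phi(U)-\Phi(U\setminus\{\xi\})=\Phi(U_\xi)-\Phi(U_\xi\setminus\{\xi\})=:c^h(x).
\]
Hence $\Phi(v)=\Phi(v_{\min})+\sum_h\sum_{x\ne\mathbf 0,\mathbf r}c^h(x)v_h(x)$, where $v_{\min}$ is the smallest game. By (E) we have $\sum_ic_i^h(x)=0$ for $x\ne\mathbf 0,\mathbf r$.

Fix $i$ and $h$. For a box $z$ of the other players put
\[
f_i^h(a,z)=\sum_{b\ge a}c_i^h(b,z),
\]
where we define $c_i^h(\mathbf 0)$ and $c_i^h(\mathbf r)$ by requiring $f_i^h(0,\mathbf 0)=f_i^h(0,\mathbf r)=0$. For $z\ne\mathbf 0,\mathbf r$ and $0\le a\le r+1$ consider the game
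\[
v^a(x)=\begin{cases}
1&\text{if }x_{-i}\ge z\text{ and }x_{-i}\ne z,\\
y_h&\text{if }x_{-i}=z\text{ and }x_i\ge a,\\
y_{h-1}&\text{if }x_{-i}=z\text{ and }x_i<a,\\
0&\text{otherwise.}
\end{cases}
\]
Player $i$ is null in $v^{r+1}$, so that $f_i^h(a,z)=\Phi_i(v^a)\ge0$. She is also null in $v^0$, so that $f_i^h(0,z)=0$. Next, (NP) for the indicator function of $\{x:x_{-i}=\mathbf r\}$ gives $\Phi_i(v_{\min})=\sum_hc_i^h(\mathbf r)$. With $e_i$ the $i$th unit vector, summation by parts yields
\begin{equation}
\label{eq_flow}
\Phi_i(v)=\sum_h\sum_xc_i^h(x)v_h(x)=\sum_h\sum_{x:\,x_i\ge1}f_i^h(x)\big[v_h(x)-v_h(x-e_i)\big].
\end{equation}

Regard $f_i^h(x)$ as a flow on the arc from $x-e_i$ to $x$. At $x\ne\mathbf 0,\mathbf r$, inflow minus outflow equals $\sum_ic_i^h(x)=0$. We already know that the flow is nonnegative unless $x_{-i}\in\{\mathbf 0,\mathbf r\}$. A vertex $x=ae_i$ with $a\ge1$ has a single incoming arc. Its outgoing arcs in the directions $l\ne i$ carry nonnegative flow, because $m\ge3$ implies $x_{-l}\notin\{\mathbf 0,\mathbf r\}$. Downward induction on $a$ gives $f_i^h(ae_i)\ge0$. Reversing all arcs, the same argument handles $x_{-i}=\mathbf r$.

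So each $f^h$ is a nonnegative flow from $\mathbf 0$ to $\mathbf r$ in an acyclic network, and hence a nonnegative combination of paths. We insert this in (\ref{eq_flow}). By (E), the weights of all pairs of a level and a path sum to $1$.
\end{proof}

For an $n$-player game $v$ and $m\ge n$, let $v^{(m)}$ arise from $v$ by adding null players $n+1,\dots,m$. The next statement does not use (NPO).

\begin{proposition}
\label{prop_finite}
In the situation of Lemma~\ref{lem_path}, let $\Phi$ also satisfy (A). Then there is a finitely supported probability measure $P$ on $\mathcal G\times\Gamma$ such that
\[
\Big|\Phi_i\big(v^{(m)}\big)-\int\varphi_i^\gamma(g\circ v)\dd P(g,\gamma)\Big|\le\frac{n(n-1)}{2m}
\]
for all $i\le n\le m$ and all $n$-player games $v$ of the frame.
\end{proposition}

\begin{proof}
Draw a level $h$ and a path $z^0,\dots,z^{mr}$ as in Lemma~\ref{lem_path}. Let $g(y)=1$ exactly for $y\ge y_h$. For each player $l\le m$, let $\eta^l(t)$ be the point mass at $z^k_l$ at time $t=k/(mr)$, and interpolate linearly. Let $\gamma$ be the lift of $\frac1m\sum_l\eta^l$, and let $P$ be the law of $(g,\gamma)$.

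The expression (\ref{eq_I}) is linear in each curve. Therefore $\varphi_i^\gamma(g\circ v)$ is the average of
\[
I_i\big(v_h;\eta^{\sigma(1)},\dots,\eta^{\sigma(n)}\big)\in[0,1]
\]
over all maps $\sigma\colon\{1,\dots,n\}\to\{1,\dots,m\}$. If $\sigma$ is injective, then at any time at most one of these curves moves, while the others rest at point masses. In that case $I_i$ indicates whether $\sigma(i)$ is the $h$-pivot of the game $x\mapsto v(x_{\sigma(1)},\dots,x_{\sigma(n)})$. By Lemma~\ref{lem_path} and (A), its expectation is $\Phi_i(v^{(m)})\in[0,1]$. The proportion of maps that are not injective is at most $\binom n2/m$.
\end{proof}

\subsection{The classification}

All measures on $\mathcal G\times\Gamma$ and on $\Gamma$ are Radon probability measures. We say that $P$ \emph{represents} $\Phi$ if
\begin{equation}
\label{eq_rep}
\Phi(v)=\int\varphi^\gamma(g\circ v)\dd P(g,\gamma)
\end{equation}
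for all step games $v$.

\begin{lemma}
\label{lem_compact}
Let $\mathcal P$ be a weak$^*$ closed set of measures on $\mathcal G\times\Gamma$. Suppose that for every finite set of step games and every $\varepsilon>0$, some $P\in\mathcal P$ satisfies (\ref{eq_rep}) on these games with error at most $\varepsilon$. Then some $P\in\mathcal P$ represents $\Phi$. The same holds for measures on $\Gamma$ and the integrand $\varphi^\gamma(v)$.
\end{lemma}

\begin{proof}
The integrands are continuous, so the stated conditions define closed subsets of the compact set $\mathcal P$. These have the finite intersection property.
\end{proof}

The next lemma shows what games with few players reveal about $P$. For $y\in K$, let $w_y$ be the two-player game with $w_y(1,1)=1$, $w_y(1,x_2)=y$ for $x_2<1$, and value $0$ elsewhere.

\begin{lemma}
\label{lem_test}
Let $P$ represent $\Phi$.
\begin{enumerate}
\item[(a)] Fix a grid and a homogeneous polynomial $q(p)$ of degree $n-1$. Then $\int\big(\int_\gamma q\dd\tau\big)\dd P$ is a linear combination of values of $\Phi_1$ on $\{0,1\}$-valued $n$-player games. The games and the coefficients depend only on the grid and on $q$.
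\item[(b)] We have $\int g(y)\dd P=2\Phi_1(w_y)-1$ for all $y\in K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $q(p)=\sum Q(x_2,\dots,x_n)\,p_{x_2}\cdots p_{x_n}$ and put $u(x)=\frac{x_1}{r}Q(x_2,\dots,x_n)$. Then $\varphi_1^\gamma(u)=\int_\gamma q\dd\tau$. The indicator functions of the sets $\{x:x\ge z\}$ form a basis of the functions on the boxes. For $z=\mathbf 0$ this function is constant. For $z\ne\mathbf 0$ it is a game that no threshold changes. Expanding $u$ in this basis proves the claim.

(b) The game $w_y$ is $y$ times a game in which player $2$ is null plus $1-y$ times a symmetric game. Hence $\varphi_1^\gamma(w_y)=(1+y)/2$ for each $\gamma$. Finally, $g\circ w_y=w_{g(y)}$.
\end{proof}

\begin{theorem}
\label{thm_class}
A power index on step games is classical if and only if it is represented by a measure on $\mathcal G\times\Gamma$. The indices $v\mapsto\varphi^\gamma(g\circ v)$ are pairwise distinct and are exactly the extreme points of the set of classical indices.
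\end{theorem}

\begin{proof}
Represented indices are classical by Proposition~\ref{prop_drift}. If $\Phi$ is classical, then $\Phi_i(v^{(m)})=\Phi_i(v)$ for all $m\ge n$. So Proposition~\ref{prop_finite} with large $m$ verifies the hypothesis of Lemma~\ref{lem_compact}.

Let $P$ represent the index of a pair $(g_0,\gamma_0)$, and fix a grid. On $\Sigma$ every polynomial agrees with a homogeneous one. So Lemma~\ref{lem_test}(a) gives $\int\int_\gamma q\dd\tau\dd P=\int_{\gamma_0}q\dd\tau$ for all polynomials $q$, and thus for all continuous $q$. Taking the distance to $\gamma_0$ as $q$ shows that almost surely $\gamma=\gamma_0$ on this grid. By Lemma~\ref{lem_test}(b), for each $y$ we have $g(y)=g_0(y)$ almost surely. Each of these events is closed and hence contains the support of $P$. So $P$ is the point mass at $(g_0,\gamma_0)$. Together with the first part, this shows that the stated indices are distinct and extreme.

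Conversely, the measures representing an extreme index form a nonempty closed face of the set of all measures. By the Krein-Milman theorem, this face contains a point mass.
\end{proof}

If $K=[0,1]$ and $\Phi$ respects convex combinations of games, then $g$ can be omitted from (\ref{eq_rep}). Indeed, $v=\sum_h(y_h-y_{h-1})v_h$ and $g\circ v_h=v_h$. In general the thresholds are needed, as the index $v\mapsto\Psi(v^2)$ from \cite{KMT} shows.

\section{A characterization of boundary dependence}
\label{sec_blind}

\subsection{Roll calls with revisions}

Let $J=[0,1]$ and fix a grid. We write $\nu=(\nu_1,\dots,\nu_{r-1})$ for masses on the cells inside $(0,1)$, and $|\nu|$ for their sum.

\begin{definition}
A \emph{tally} is a curve $\nu(t)\ge0$, $t\in[0,1]$, with $|\nu(t)|=t$ such that, for each $a$, both $\nu_1+\dots+\nu_a$ and $\nu_a+\dots+\nu_{r-1}$ increase weakly in $t$. It is \emph{irrevocable} if each $\nu_a$ increases weakly, and \emph{stationary} if $\nu(t)=t\,\nu(1)$. Its drift first follows $(1-t,\nu(t),0)$ for $t$ from $0$ to $1$, and then $(0,\nu(t),1-t)$ for $t$ from $1$ back to $0$.
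\end{definition}

Complementary partial sums add up to $t$, so all of them are $1$-Lipschitz. The vector $\nu(t)$ records the votes when a fraction $t$ of the committee has been called. Counting the missing votes as $0$ or as $1$ gives the two parts of the drift. The definition says that the first of these distributions only rises over time and the second only falls. A single entry $\nu_a$ may still decrease, so we speak of a roll call with revisions.

An irrevocable tally describes an ordinary roll call in which a vote may depend on the time of the call. Each player is called at an independent uniform time $t$ and draws her vote from $\dot\nu(t)$. Conditioning on the time of player $i$ shows that the two parts of (\ref{eq_phi}) are the expected rise of the lowest and the expected fall of the highest possible decision due to her vote. A stationary tally gives $\Psi^\lambda$ with $\lambda=\nu(1)$.

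Let $\Gamma_{\rm tal}\supseteq\Gamma_{\rm irr}\supseteq\Gamma_{\rm sta}$ consist of the drifts that come, on every grid, from a tally, an irrevocable tally, and a stationary tally, respectively. The tallies of each kind on a grid form a compact set, so these three sets are closed in $\Gamma$. Lifting the drift of a tally gives an element of the corresponding set.

\subsection{Currents}

A representing measure need not be unique, because two curves that meet can exchange their continuations. So we cannot expect an axiom to constrain every curve in a given mixture. We first derive constraints on the average motion and then construct new curves.

Let $\xi$ be a random curve with bounded Lipschitz constant in a compact set $D\subset\mathbb R^k$. Its \emph{current} is the vector $M=(M_a)$ of signed measures on $D$ defined by $\int q\dd M_a=\Ex\int_\xi q(z)\dd z_a$.

We use the superposition principle \cite[Lemma 8.1.2 and Theorem 8.2.1]{AGS} in the following form. Let $b\colon\mathbb R^k\to\mathbb R^k$ be bounded and Borel, and let $(\rho_t)_{0<t<1}$ be a Borel family of probability measures with
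\begin{equation}
\label{eq_cont}
\int_0^1\!\!\int(\partial_t\psi+b\cdot\nabla_z\psi)\dd\rho_t\dd t=0\qquad\text{for all }\psi\in C_c^\infty\big((0,1)\times\mathbb R^k\big).
\end{equation}
Then there is a random absolutely continuous curve $\zeta$ on $[0,1]$ that satisfies $\dot\zeta=b(\zeta)$ almost everywhere, and such that $\zeta(t)$ has law $\rho_t$ for almost all $t$.

\begin{lemma}
\label{lem_super}
Let $\xi$, $D$, and $M$ be as above, and let $\theta$ be a linear function that increases weakly from $0$ to $1$ along $\xi$. Define $\rho$ by $\int q\dd\rho=\Ex\int_\xi q\dd\theta$. Suppose that $M=b\rho$ for a bounded Borel function $b$. Then there is a random Lipschitz curve $\zeta$ in $D$ with $\theta(\zeta(t))=t$ for all $t\in[0,1]$, with $\dot\zeta=b(\zeta)$ almost everywhere, and with
\[
\Ex\int_0^1q(\zeta(t))\dd t=\int q\dd\rho
\]
for all bounded Borel $q$. In particular, $\zeta$ has current $M$, and its expected $\ell_1$-length is $\sum_a|M_a|(D)$.
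\end{lemma}

\begin{proof}
The image of $\rho$ under $\theta$ is Lebesgue measure on $[0,1]$. So $\rho=\int_0^1\rho_t\dd t$ with probability measures $\rho_t$ on $D\cap\{\theta=t\}$. For $\psi$ as in (\ref{eq_cont}), the function $z\mapsto\psi(\theta(z),z)$ vanishes at both ends of $\xi$. Hence its gradient has integral zero against $M$, which by the chain rule is (\ref{eq_cont}). Take $\zeta$ from the superposition principle. Almost surely $\zeta(t)\in D\cap\{\theta=t\}$ for almost all $t$, and by continuity for all $t$. The last two claims follow by using $qb_a$ and $|b_a|$ as test functions.
\end{proof}

\subsection{The characterization}

\begin{theorem}
\label{thm_blind}
Let $J=[0,1]$ and let $\Phi$ be a classical power index on step games.
\begin{enumerate}
\item[(a)] $\Phi$ satisfies (B) if and only if it is represented by a measure on $\mathcal G\times\Gamma_{\rm tal}$.
\item[(b)] $\Phi$ satisfies (B) and (NG) if and only if it is represented by a measure on $\mathcal G\times\Gamma_{\rm irr}$.
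\item[(c)] $\Phi$ satisfies (B) and (EL) if and only if it is represented by a measure on $\mathcal G\times\Gamma_{\rm sta}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\gamma$ come from a tally and consider the coefficient of $u(x)$ in (\ref{eq_phi}). It vanishes for polarized $x$, since $p_r\equiv0$ on the first part of $\gamma$ and $p_0\equiv0$ on the second. For moderate $x$ the two parts cancel. For $x=(\mathbf r_S,x_{-S})$ with $S\ne\emptyset$, moderate $x_{-S}$, and $i\notin S$, the coefficient is
\begin{equation}
\label{eq_out}
-\int_0^1(1-t)^s\,\dot\nu_{x_i}(t)\prod_{l\notin S\cup\{i\}}\nu_{x_l}(t)\dd t .
\end{equation}
This is nonpositive for an irrevocable tally and independent of $i$ for a stationary one. Composition with a threshold preserves agreement at a profile and preserves $S$-increments. This proves the three ``if'' parts.

Now assume (B), and let $P$ represent $\Phi$ according to Theorem~\ref{thm_class}. By Lemma~\ref{lem_compact} it suffices to find, for each frame, a measure of the required kind that satisfies (\ref{eq_rep}) on all games of this frame.

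Fix a frame. Let $\beta_h$ be the probability that $g(y_{h-1})=0$ and $g(y_h)=1$. On this event $g\circ v=v_h$ for all $v$ in the frame. For $\beta_h>0$, let $M^h$ be the current of $\gamma$ on our grid conditional on this event. Then
\begin{equation}
\label{eq_mom}
\Phi_i(v)=\sum_h\beta_h\sum_xv_h(x)\int\prod_{l\ne i}p_{x_l}\dd M^h_{x_i}.
\end{equation}
An elementary increment at $(x,h)$ thus changes $\Phi_i$ by $\beta_h$ times the last integral. It is enough to construct, for each $h$ with $\beta_h>0$, a random tally of the required kind whose drift has current $M^h$. We then choose $h$ with probability $\beta_h$, take the threshold at $y_h$, and lift the drift. From now on $h$ is fixed and all expectations are conditional.

\emph{Step 1: polarized profiles.} Axiom (B) for the three-player boxes $(a,0,r)$ gives $\Ex\int_\gamma p_0p_r\dd p_a=0$ for all $a$. Hence $\Ex\int_\gamma p_0p_r\dd\tau=0$, and almost surely $p_0p_r\equiv0$ on $\gamma$. Along a drift, $p_0$ falls and $p_r$ rises. So $\gamma$ splits into three consecutive pieces, on which $p_0>0$, $p_0=p_r=0$, and $p_r>0$, respectively. With $\nu=(p_1,\dots,p_{r-1})$, we have on these pieces
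\[
p=(1-|\nu|,\nu,0),\qquad p=(0,\nu,0),\qquad p=(0,\nu,1-|\nu|).
\]
Let $M^-$, $M^0$, and $M^+$ be the currents of the three pieces in the coordinates $\nu$. They live on $D=\{\nu\ge0:|\nu|\le1\}$ and together determine $M^h$. The current $M^0$ is concentrated on $\{|\nu|=1\}$ and the other two on $\{|\nu|<1\}$.

\emph{Step 2: moderate profiles.} Apply (B) to the moderate boxes for all numbers of players. By (\ref{eq_mom}), every monomial in $\nu$ has integral zero against each component of $M^-+M^0+M^+$. So this sum vanishes. Restricting it to $\{|\nu|=1\}$ and to $\{|\nu|<1\}$ gives
\[
M^0=0,\qquad M^+=-M^-.
\]
The drift of a random tally satisfies these two equations as well. So it remains to find a random tally with current $M^-$.

\emph{Step 3: construction of the tallies.} On the first piece, $\nu_a+\dots+\nu_{r-1}=F_a$ rises. On the last piece, $\nu_1+\dots+\nu_a=1-F_{a+1}$ falls. Since $M^+=-M^-$, we obtain
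\[
M^-_a+\dots+M^-_{r-1}\ge0\quad\text{and}\quad M^-_1+\dots+M^-_a\ge0\qquad(1\le a\le r-1).
\]
Each of these sums therefore lies between $0$ and $\rho:=\sum_aM^-_a$. Hence $M^-=b\rho$ for a Borel function $b$ whose entries sum to $1$ and whose initial and final partial sums lie in $[0,1]$. After a change on a $\rho$-null set this holds everywhere. Apply Lemma~\ref{lem_super} to the first piece with $\theta(\nu)=\nu_1+\dots+\nu_{r-1}$. The resulting curves stay in $D$ and satisfy $|\nu(t)|=t$ and $\dot\nu=b(\nu)$. So they are tallies, and their current is $M^-$. This proves (a).

\emph{Step 4: the two further axioms.} For $x=(\mathbf r_S,x_{-S})$ and $i\notin S$ as in (\ref{eq_out}), an elementary increment at $(x,h)$ is an $S$-increment. Only the last piece contributes to its effect on $\Phi_i$, which is
\begin{equation}
\label{eq_out2}
-\beta_h\int(1-|\nu|)^s\,b_{x_i}(\nu)\prod_{l\notin S\cup\{i\}}\nu_{x_l}\dd\rho .
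\end{equation}
Assume (NG). Then $(1-|\nu|)\,b_a\,\rho$ has a nonnegative integral against every monomial in $1-|\nu|,\nu_1,\dots,\nu_{r-1}$. A nonnegative continuous function on the simplex $D$ is the uniform limit of its Bernstein polynomials, which are nonnegative combinations of such monomials. So this measure is nonnegative. As $|\nu|<1$ holds $\rho$-almost everywhere, we can choose $b\ge0$ in Step~3. The tallies are then irrevocable.

Assume (EL) instead. We compare (\ref{eq_out2}) for two outsiders in the cells $a$ and $a'$, with $s=1$ and arbitrary further outsiders. This shows that all moments of $(1-|\nu|)(\nu_{a'}b_a-\nu_ab_{a'})\rho$ vanish. So $\nu_{a'}b_a=\nu_ab_{a'}$ holds $\rho$-almost everywhere, and summing over $a'$ gives $|\nu|\,b(\nu)=\nu$. By Lemma~\ref{lem_super}, almost every tally satisfies $t\dot\nu(t)=\nu(t)$ for almost all $t$. Hence $\nu(t)/t$ is constant.
\end{proof}

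The appendix shows that the three classes of indices are distinct and that neither of the two blind spots suffices for (a).

\section{Two consequences of the classification}
\label{sec_cons}

\subsection{Three players determine $\Psi$}

\begin{theorem}
\label{thm_three}
Let $\Phi$ be a classical power index on step games.
\begin{enumerate}
\item[(a)] If $J=[0,1]$ and $\Phi$ agrees with $\Psi$ on all three-player step games, then $\Phi=\Psi$. This fails for two players in place of three.
\item[(b)] If $J$ is finite and $\Phi$ agrees with $\Psi$ on all five-player games, then $\Phi=\Psi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\lambda$ be uniform and let $\gamma_0$ be the broken line from Proposition~\ref{prop_drift}, so that $\Psi=\varphi^{\gamma_0}$. On each grid we construct a homogeneous polynomial $q$ that is nonnegative on $\Sigma$ and vanishes identically on $\gamma_0$, but on no other drift. In case (a), let $\lambda_a$ be the length of cell $a$ and take
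\[
q(p)=p_0p_r+\sum_{a=1}^{r-1}\big(p_a-\lambda_a(p_1+\dots+p_{r-1})\big)^2 .
\]
Its zero set in $\Sigma$ is exactly $\gamma_0$. In case (b) take
\[
q(p)=\sum_{1\le a<b\le r}(p_a-p_b)^2\cdot\sum_{0\le a<b\le r-1}(p_a-p_b)^2 .
\]
For $r=1$ there is only one drift. For $r\ge2$ the zero set consists of the points of $\Sigma$ on the line through $\delta_0$ and $\lambda$ or on the line through $\lambda$ and $\delta_r$. These lines meet only in $\lambda$, so a curve from $\delta_0$ to $\delta_r$ in their union contains $\gamma_0$. In both cases the claim follows because a drift has exactly one point of each height.

Let $P$ represent $\Phi$. The degree of $q$ is $2$ in case (a) and $4$ in case (b). Hence the hypothesis and Lemma~\ref{lem_test}(a) give $\int\int_\gamma q\dd\tau\dd P=\int_{\gamma_0}q\dd\tau=0$. So on each grid we have $\gamma=\gamma_0$ almost surely. By linearity, $\Phi(v)=\varphi^{\gamma_0}(G\circ v)$ with $G(y)=\int g(y)\dd P$. By (NPO) we have $\Phi_1(w_y)=\Psi_1(w_y)=(1+y)/2$. Lemma~\ref{lem_test}(b) now gives $G(y)=y$, so that $\Phi=\Psi$.

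For the last claim in (a) consider the classical index $\Phi=\int_0^1\Psi^{\delta_z}\dd z$, where all players cast one common uniform vote. For $n\le2$ each term $\Delta v(S,x_{-S})$ depends on at most one vote, so that $\Phi=\Psi$ there. Let $v$ be the indicator function of $\{x_1=1,\ x_2>\frac12,\ x_3>\frac12\}$. From (\ref{eq_phi}) we get
\[
\Psi_1(v)=\int_0^1\Big(1-\frac t2\Big)^2\dd t=\frac7{12},\qquad
\Phi_1(v)=\frac12+\frac12\int_0^1(1-t)^2\dd t=\frac23 .\qedhere
\]
\end{proof}

The axiom (HIS) of \cite{KMT} concerns the functions $\Delta v(T,\cdot)$ on $(0,1)^{N\setminus T}$. Let $\emptyset\ne S\subsetneq N$, and let $R\subseteq[0,1]^{N\setminus S}$ be a product of closed, possibly degenerate, intervals. Suppose that $\Delta v(S,\cdot)$ rises by $\varepsilon$ in the interior of $R$ and is unchanged outside $R$, and that $\Delta v(T,\cdot)$ is unchanged for $T\ne S$. Then (HIS) requires that each member of $S$ gains $a_S\,\varepsilon\operatorname{vol}(R)$ and each other player loses $b_S\,\varepsilon\operatorname{vol}(R)$, for constants $a_S$ and $b_S$. The index $\Psi$ satisfies this. For each $n\ge3$, every index with (E), (NP), and (HIS) has the same constants as $\Psi$ \cite[Proposition 10 and Lemma 1]{KMT}.

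\begin{corollary}
Let $J=K=[0,1]$. A classical index that satisfies (HIS) for three-player step games equals $\Psi$ on all step games.
\end{corollary}

\begin{proof}
Both indices give equal shares in the smallest three-player game. Every other three-player step game arises from it by elementary increments. Each of these, or its reverse, is a change as in (HIS). If the box is moderate or polarized, we use a degenerate $R$. So the indices agree for three players, and Theorem~\ref{thm_three} applies.
\end{proof}

\subsection{Limits of step functions}

Let $J=K=[0,1]$. We call a game \emph{regulated} if it is a uniform limit of step functions. This covers all continuous games and all games that are approximable in the sense of \cite{KMT}. The six axioms make sense on this larger domain. The \emph{length} $\ell(\gamma)$ of a drift is the supremum of $\sum_a\int_\gamma|\mathrm dp_a|$ over all grids. It is lower semicontinuous on $\Gamma$. The drift of $\Psi$ has length $4$.

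\begin{theorem}
\label{thm_lip}
For a power index $\Phi$ on regulated games and $0\le L<\infty$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\Phi$ is classical, respects convex combinations, and satisfies $|\Phi_i(u)-\Phi_i(v)|\le L\|u-v\|_\infty$ for all $n$, $i$, $u$, and $v$.
\item[(b)] $\Phi$ is the continuous extension of the index $v\mapsto\int\varphi^\gamma(v)\dd Q(\gamma)$ on step games, for some measure $Q$ on $\Gamma$ with $\int\ell\dd Q\le L$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Q$ be as in (b). Since $|\varphi_i^\gamma(u)|\le\ell(\gamma)\|u\|_\infty$, the index has all properties in (a) on step games. Evaluating a regulated game $v$ at the centers of the boxes of a grid gives a step game. If $v$ is within $\varepsilon$ of a step function for this grid, then this step game is within $2\varepsilon$ of $v$. So the continuous extension exists. The evaluation commutes with $\vee$, $\wedge$, convex combinations, relabeling, and the deletion of null players. Hence all properties pass to the limit.

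Assume (a) and fix a grid. By Theorem~\ref{thm_class} and the remark after it, there is a random drift on this grid, with current $M$, such that $\Phi(v)=\Ex\,\varphi^\gamma(v)$ for all games on the grid. Thus $\Phi_1(v)=\sum_xc(x)v(x)$ with $c(x)=\int p_{x_2}\cdots p_{x_n}\dd M_{x_1}$. The game $x\mapsto\frac1{nr}\sum_lx_l$ remains a game if we add $\operatorname{sign}(c(x))/(2nr)$ on all boxes $x\ne\mathbf 0,\mathbf r$. Moreover $c(\mathbf r)=-c(\mathbf 0)=1/n$. So the Lipschitz condition gives $\sum_x|c(x)|\le L+2/n$.

Let $\omega_0,\dots,\omega_r\colon\Sigma\to[-1,1]$ be continuous, and let $B_{n-1}\omega_a$ be their Bernstein polynomials of degree $n-1$. Then
\[
\sum_a\int B_{n-1}\omega_a\dd M_a=\sum_xc(x)\,\omega_{x_1}\Big(\frac{\delta_{x_2}+\dots+\delta_{x_n}}{n-1}\Big)\le L+\frac2n .
\]
Letting $n\to\infty$, we conclude that $\sum_a|M_a|(\Sigma)\le L$.

Now use Lemma~\ref{lem_super} with $\theta=\tau$. We have $\sum_aM_a=0$ and $0\le M_a+\dots+M_r\le r\rho$ for $a\ge1$. So $M=b\rho$ for a function $b$ with sum $0$ and all tails in $[0,r]$. The lemma yields a random drift on the grid with current $M$ and expected length at most $L$. Lifting does not increase the length. By lower semicontinuity, the set of measures with $\int\ell\dd Q\le L$ is weak$^*$ closed. So Lemma~\ref{lem_compact} gives the required $Q$.
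\end{proof}

All indices in Theorem~\ref{thm_lip} commute with uniform limits, so they are discretizable in the sense of \cite{KMT}.

\section{Conclusion and open problems}
\label{sec_concl}

For step games and a variable number of players, the classical axioms leave open only a random threshold and a random curve along which opinions rise. Boundary dependence is not forced by these axioms. It holds exactly if the curves can be chosen so that the intermediate votes disappear in the reverse of the way they appeared. This is the structure of a roll call. So, within this class, an index avoids at least one of the blind spots of $\Psi$ precisely when it is not a mixture of roll calls with revisions and votes in $(0,1)$.

Several questions remain. Our theorems use committees of all sizes, while for a single size we have only Lemma~\ref{lem_path} and the approximation in Proposition~\ref{prop_finite}. A quantitative version of Theorem~\ref{thm_blind} for bounded committees would be of interest. Finite expected length is sufficient for a mixture of the indices $\varphi^\gamma$ to be discretizable, but we have no exact criterion for this property. Finally, we have not determined for which $j$ the number five in Theorem~\ref{thm_three}(b) is optimal.

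\appendix

\section{Working examples}

In this appendix $J=K=[0,1]$, and the subscripts of point masses are votes. Each example is a drift of finite length, so its index $\varphi^\gamma$ is classical and discretizable. The \emph{coefficient} of a profile is the integral in (\ref{eq_phi}), taken on a grid that contains all votes that occur.

\subsubsection*{Only polarized profiles are ignored}
Take the broken line through $\delta_0,\delta_{1/3},\delta_{2/3},\delta_1$. No segment involves both extreme votes, so all polarized profiles have coefficient $0$. The moderate profile $(\frac23,\frac13)$ has coefficient $\int_0^1(1-t)\dd t=\frac12$ for player $1$.

\subsubsection*{Only moderate profiles are ignored}
Take the broken line through $\delta_0$, $\frac12(\delta_0+\delta_1)$, $\frac12(\delta_{1/2}+\delta_1)$, $\delta_1$. The only intermediate mass is the mass $\mu$ at $\frac12$, which starts and ends at $0$. Hence $\int\mu^{n-1}\dd\mu=0$, and all moderate profiles have coefficient $0$. The polarized profile $(\frac12,0,1)$ has coefficient $\frac12\int_0^{1/2}(\frac12-\mu)\dd\mu=\frac1{16}$ for player $1$.

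\subsubsection*{Revisions cannot be avoided}
Let $\nu(t)=t\delta_{1/2}$ for $t\le\frac12$ and
\[
\nu(t)=(1-t)\,\delta_{1/2}+\big(t-\tfrac12\big)\big(\delta_{1/4}+\delta_{3/4}\big)\qquad\text{for }t\ge\tfrac12 .
\]
In the second half, each new vote for $\frac14$ is accompanied by the revision of an earlier vote from $\frac12$ to $\frac34$. The partial sums from either end are then $t-\frac12$, $\frac12$, and $t$, so this is a tally. By (\ref{eq_out}), the profile $(\frac12,\frac14,1)$ has coefficient $\int_{1/2}^1(1-t)(t-\frac12)\dd t=\frac1{48}$ for player $1$. So (B) holds and (NG) fails. By Theorem~\ref{thm_blind}(b), no mixture of irrevocable tallies gives this index.

\subsubsection*{Votes that depend on the time of the call}
Let the players called before time $\frac12$ vote $\frac13$, and let the others vote $\frac23$. This tally is irrevocable. By (\ref{eq_out}), the profile $(\frac13,\frac23,1)$ has coefficient $0$ for player $1$ and $-\frac1{16}$ for player $2$. So (B) and (NG) hold and (EL) fails.

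\end{document}
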